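# Instance-Optimal Identity Testing under Communication Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants and for every reference distribution, the accuracy with which identity can be tested when each sample is compressed to $b$ bits and the users share $s$ random bits. The $2/3$-norm of Valiant and Valiant (2017) is joined by a $1/2$-norm that accounts for communication and a $2/5$-norm that accounts for limited shared randomness, and sequential interaction removes only the last of these.

## 1 Introduction

We consider goodness-of-fit testing when the samples are held by separate users who can each send only a few bits. The alphabet is $\Sigma=\{1,\ldots,d\}$ with $d\ge2$. A reference distribution $q$ on $\Sigma$ is known to everyone and labelled so that $q_1\ge\cdots\ge q_d$. User $t\in\{1,\ldots,n\}$ holds $X_t$, where $X_1,\ldots,X_n$ are independent with unknown law $p$. Fix integers $b\ge1$ and $s\ge0$ and put $B=2^b$ and $R=2^s$. A *channel* is a probability kernel from $\Sigma$ to $\{1,\ldots,B\}$. A *simultaneous protocol* has three stages:

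1. A seed $U$ is drawn uniformly from $\{1,\ldots,R\}$, independently of the data, and shown to everyone.
2. User $t$ passes $X_t$ through a channel $W_{t,U}$ and sends the output $Y_t$.
3. A referee sees $U,Y_1,\ldots,Y_n$ and accepts or rejects.

In a *sequential protocol* the channel of user $t$ may also depend on $Y_1,\ldots,Y_{t-1}$. We write $s=\infty$ when the law of the seed is unrestricted.

**Testing radius.** A protocol is *$\varepsilon$-correct* if it accepts with probability at least $2/3$ when $p=q$, and rejects with probability at least $2/3$ whenever $\operatorname{TV}(p,q)\ge\varepsilon$. Given $(q,n,b,s)$, let $\varepsilon_{\rm sim}$ and $\varepsilon_{\rm seq}$ be the infimum of those $\varepsilon$ for which an $\varepsilon$-correct simultaneous or sequential protocol exists.

**Contribution.** Without a constraint, the difficulty of testing each individual $q$ was found by Valiant and Valiant (2017). With a constraint, sharp results have been known only for the worst-case reference. We settle the problem for every $q$.

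Let $q^\varepsilon$ be the vector left after deleting $q_1$ and as many of the smallest other entries as possible with total mass at most $\varepsilon$. Define
$$
n_\star(\varepsilon)=\frac1\varepsilon+\frac1{\varepsilon^2}\max\left(\|q^\varepsilon\|_{2/3},\ \frac{\|q^\varepsilon\|_{1/2}}{2^{b/2}},\ \frac{\|q^\varepsilon\|_{2/5}}{2^{b+s/2}}\right).\tag{1}
$$
We prove that an $\varepsilon$-correct simultaneous protocol exists if $n\ge n_\star(c\varepsilon)$ and only if $n\ge n_\star(C\varepsilon)/2$, where $c,C>0$ are universal. The same holds for sequential protocols with the $2/5$-norm deleted. Theorem 10 states the result in terms of the radius.

**Related work.** The unconstrained worst-case sample complexity is $\Theta(\sqrt d/\varepsilon^2)$ (Paninski, 2008; Valiant and Valiant, 2017). The reference-dependent theory was developed further by Blais et al. (2019), Chhor and Carpentier (2022) and the preprint *Tilt and Hide* (2026). In all of these the tester sees the samples.

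With $2^b\le d$, Acharya et al. (2020a,b) showed that the worst-case complexity is $d/(2^{b/2}\varepsilon^2)$ with unlimited shared randomness and $d^{3/2}/(2^b\varepsilon^2)$ with none. Acharya et al. (2020c) found the worst-case rate for every $s$, and Acharya et al. (2022) proved that sequential interaction does not improve on unlimited shared randomness for the uniform reference. The closest result to ours is the reference-dependent upper bound of Acharya et al. (2020b), which replaces $d$ by an effective support size. Example 7 shows that this can be loose by a power of $1/\varepsilon$.

Instance-dependent results exist for neighbouring problems. Berrett and Butucea (2020) treat identity testing under local privacy, Pensia et al. (2022) treat two simple hypotheses under communication constraints, and Chen et al. (2021) show that the $1/2$-norm governs $b$-bit estimation in squared error.

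Several of our tools are borrowed. The statistic in Section 2 is a split-sample weighted $\chi^2$-statistic, as in Chhor and Carpentier (2022). Section 3 uses the work-investment strategy of Levin (1987), which Acharya et al. (2018) applied to distributed uniformity testing. The lower bounds use the paired perturbations of Paninski (2008) and the channel matrices of Acharya et al. (2020a). The main new step there is to build the prior with a vector-balancing theorem of Bansal et al. (2019).

**Notation.** For $\alpha>0$ let $\|x\|_\alpha=(\sum_i|x_i|^\alpha)^{1/\alpha}$. The Euclidean norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. The restriction of $q$ to $S$ is $q_S$, its mass is $q(S)$, and $q_{2:m}=(q_2,\ldots,q_m)$, which is empty when $m=1$. The output law of a channel $W$ with input law $p$ is $pW$. We write $x\asymp y$ when the ratio lies between two positive universal constants. The standard bounds $\operatorname{KL}\le\chi^2$, $2\operatorname{TV}^2\le\operatorname{KL}$ and $4\operatorname{TV}^2\le\chi^2$ are used freely.

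**Truncated norms.** Let $T_m=\sum_{i>m}q_i$, and for $\alpha\in(0,1)$ and $N>0$ define
$$
\rho_\alpha(N)=\min_{1\le m\le d}\left[\sqrt{\frac{\|q_{2:m}\|_\alpha}{N}}+T_m\right],\qquad \rho_\alpha(\infty)=0.\tag{2}
$$
In particular, $\rho_{1/2}(N)=\sum_{i\ge2}\min(q_i,\sqrt{q_i/N})$. The radius corresponding to (1) is
$$
\rho=\frac1n+\rho_{2/3}(n)+\rho_{1/2}\big(n\sqrt B\big)+\rho_{2/5}\big(nB\sqrt R\big).\tag{3}
$$
If $n\ge n_\star(\varepsilon)$, then taking the least $m$ with $T_m\le\varepsilon$ in (2) gives $\rho\le7\varepsilon$. If $\rho\le\varepsilon$, then every minimiser has $T_m\le\varepsilon$, and hence $n\ge n_\star(\varepsilon)/2$. It therefore suffices to work with $\rho$.

## 2 Watch-list testing

The basic test uses no shared randomness. Each user is given a list of at most $B-1$ symbols and reports the position of their sample in the list, or that it is absent. For $S\subset\Sigma$ define
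$$
D(S)=\sum_{i\in S}\max(q_i-p_i,0)\quad\text{and}\quad\psi(S)=\left(\|q_S\|_{2/3}+\frac{\|q_S\|_{2/5}}B\right)^{1/2}.
$$
The deficit $D$ is additive and satisfies $D(\Sigma)=\operatorname{TV}(p,q)$ and $D(S)\le q(S)$. The last inequality is what allows light symbols to be ignored.

**Proposition 1.** *Let $N>0$ be real and let $S$ be a nonempty set of symbols with $q_i>0$ for all $i\in S$. There is a deterministic simultaneous protocol $\mathtt{watch}(S,N)$ with at most $N$ users that rejects with probability at most $1/10$ if $p=q$, and at least $9/10$ if $D(S)\ge200\,\psi(S)/\sqrt N$.*

*Proof.* We always have $D(S)\le\sqrt{q(S)}\le\psi(S)$, so when $N<2$ the protocol can accept without using anyone. Assume that $N\ge2$ and put $h=\lfloor N/2\rfloor\ge N/4$.

**Step 1: The lists.** Let
$$
A=\sum_{i\in S}q_i^{2/5},\qquad\pi_i=\min\left(1,\frac{(B-1)q_i^{2/5}}{A}\right),\qquad n_i=\lfloor h\pi_i\rfloor.
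$$
Write down $n_i$ consecutive copies of each $i\in S$ and deal this sequence cyclically to $h$ users. Since $n_i\le h$, nobody receives a symbol twice. Since $\sum_in_i\le h(B-1)$, nobody receives more than $B-1$ symbols. When $n_i\ge1$, let $\hat p_i$ be the fraction of the users watching $i$ whose sample is $i$. A second group of $h$ users provides an independent copy $\hat p'$.

**Step 2: The statistic.** Let $\Phi=\sum_{i\in S}(q_i/\pi_i)^{2/3}$, $w_i=(q_i/\pi_i)^{2/3}/\Phi$ and $\eta=\Phi^{3/4}/\sqrt h$. Then $\sum_iw_i=1$ and
$$
\frac{q_i}{h\pi_i}=\eta^2w_i^{3/2}.\tag{4}
$$
The definition of $\pi_i$ gives $\Phi\le\sum_{i\in S}q_i^{2/3}+A^{5/3}/(B-1)^{2/3}$. Hence $\Phi^{3/2}\le2\sqrt2\,\psi(S)^2$ and $\eta^2\le12\psi(S)^2/N$. It is therefore enough to detect $D(S)\ge52\eta$.

Let $S'=\{i\in S:q_i\ge\eta w_i\text{ and }h\pi_i\ge1\}$. The symbols failing the first condition have mass at most $\eta$. By (4), those failing the second have mass at most $\min(1,\eta^2)\le\eta$. So $D(S')\ge D(S)-2\eta$. The referee rejects if $Z\ge10$, where
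$$
Z=\sum_{i\in S'}\frac{(\hat p_i-q_i)(\hat p_i'-q_i)}{\eta^2w_i}.
$$

**Step 3: Moments.** The vector with entries $(\hat p_i-q_i)/(\eta\sqrt{w_i})$ for $i\in S'$ has mean $\mu$ with $\mu_i=(p_i-q_i)/(\eta\sqrt{w_i})$. Let $\Gamma$ be its covariance. The indicator vector of one sample has covariance $\operatorname{diag}(p)-pp^\top\preceq\operatorname{diag}(p)$. Summing over users shows that $\Gamma\preceq\operatorname{diag}(v)$, with
$$
v_i=\frac{p_i}{n_i\eta^2w_i}\overset{(a)}\le\frac{2\sqrt{w_i}\,p_i}{q_i}\overset{(b)}\le2\sqrt{w_i}+2|\mu_i|,
$$
where (a) uses $n_i\ge h\pi_i/2$ and (4), and (b) uses $q_i\ge\eta w_i$. Put $u=\|\mu\|$. By Lemma 12, $\|\Gamma\|_F\le\|v\|\le2+2u$. Since $Z$ is the inner product of two independent copies of this vector,
$$
\mathbb E[Z]=u^2,\qquad\operatorname{Var}(Z)=\|\Gamma\|_F^2+2\mu^\top\Gamma\mu\le4(1+u)^2+4(1+u)u^2.
$$
If $p=q$, then $u=0$ and Chebyshev's inequality gives $\mathbb P(Z\ge10)\le4/100$. If $D(S)\ge52\eta$, then Cauchy–Schwarz gives $u\ge\sum_{i\in S'}\sqrt{w_i}|\mu_i|\ge D(S')/\eta\ge50$. In that case
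$$
\mathbb P(Z<10)\le\frac{4(1+u)^2+4(1+u)u^2}{(u^2-10)^2}\le\frac1{10}.\qquad\blacksquare
$$

## 3 Multiscale testing

A shared seed lets the users concentrate on a randomly chosen part of the alphabet. The deficit may be spread thinly over many parts or placed on a few, so we examine a few parts with many users each and many parts with few users each. Throughout this section $s<\infty$.

Let $m$ be the smallest integer that attains the minimum in at least one of the three truncated norms in (3). Then $q_i>0$ for all $i\le m$. Cut the first $BR$ symbols of $2,\ldots,m$ into consecutive blocks $I_1,\ldots,I_R$ of size $B$, stopping early if the symbols run out. Deal the remaining symbols cyclically into sets $J_1,\ldots,J_R$. The nonempty sets among these are called *cells*, and they form a family $\mathcal C$ with $|\mathcal C|\le2R$. Define
$$
\Psi=\sum_{S\in\mathcal C}\psi(S)\quad\text{and}\quad\omega(S)=\psi(S)/\Psi,
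$$
so that $\omega$ is a distribution on $\mathcal C$. For each level $\ell\ge0$ and seed $r$, Lemma 4 supplies a list $L_{\ell,r}$ of $30\cdot3^\ell$ cells. Lastly, let
$$
h=\lceil n/2\rceil,\qquad\beta=\sqrt{T_1/h}+1/h,\qquad N_\ell=\frac{4^{-\ell}n}{20000}.
$$

```
args: q, n, b, s and the seed U
the first h users report whether their sample differs from symbol 1
if the fraction that differ is at least T_1 + 4β: return reject
for ℓ = 0, 1, 2, ... and each cell S in the list L_{ℓ,U}:
    run watch(S, N_ℓ) on 20(ℓ+1) fresh groups of users
    if at least half of these runs reject: return reject
return accept
```

**Algorithm 1.** The multiscale test. The seed determines the role of every user, so the protocol is simultaneous. Levels with $N_\ell<2$ use nobody and never reject. The loop is skipped if $m=1$.

The loop needs at most $\sum_{\ell\ge0}600(\ell+1)3^\ell N_\ell=0.48n$ users, so $n$ users are enough in total.

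**Theorem 2.** *Algorithm 1 is $C\rho$-correct, where $C$ is a universal constant.*

The proof has two ingredients: a bound on $\Psi$, and lists that find every sufficiently large family of cells using only $R$ seeds.

**Lemma 3.** $\Psi\le\rho\sqrt{2n}$.

*Proof.* Since $|I_k|\le B$, Lemma 11 gives $\psi(I_k)^2\le2\|q_{I_k}\|_{2/3}$. If $k\ge2$ and $I_k$ is nonempty, then $I_{k-1}$ is full and
$$
\|q_{I_k}\|_{2/3}^{1/2}\le B^{3/4}\max_{i\in I_k}\sqrt{q_i}\le B^{-1/4}\sum_{i\in I_{k-1}}\sqrt{q_i}.
$$
Next let $A=\sum_{i=2}^mq_i^{2/5}$. Every $i\in J_k$ has $i\ge BR+2$, so by monotonicity
$$
q_i^{2/5}\le\frac A{BR}\quad\text{and}\quad q_i^{2/5}\le\frac1R\sum_{j=i-R+1}^iq_j^{2/5}.
$$
The windows in the second bound are disjoint as $i$ ranges over $J_k$. Hence
$$
\sum_{i\in J_k}q_i^{2/5}\le\frac AR\quad\text{and}\quad\sum_{i\in J_k}q_i^{2/3}\le\frac AR\left(\frac A{BR}\right)^{2/3},
$$
which gives $\psi(J_k)^2\le2(A/R)^{5/2}/B$. Summing over the cells,
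$$
\frac{\Psi}{\sqrt{2n}}\le\sqrt{\frac{\|q_{2:m}\|_{2/3}}n}+\sqrt{\frac{\|q_{2:m}\|_{1/2}}{n\sqrt B}}+\sqrt{\frac{\|q_{2:m}\|_{2/5}}{nB\sqrt R}}.
$$
Each term is at most the corresponding term of (3), because $m$ is no larger than any of the minimisers. ∎

**Lemma 4.** *For each $\ell\ge0$ there are lists $L_{\ell,1},\ldots,L_{\ell,R}$ of $30\cdot3^\ell$ cells, with repetitions allowed, such that every $\mathcal F\subset\mathcal C$ with $\omega(\mathcal F)\ge3^{-\ell}$ is missed by at most $R/10$ of the lists.*

*Proof.* Sample all entries independently from $\omega$. A given list misses a given such $\mathcal F$ with probability at most $e^{-30}$. There are at most $4^R$ families and at most $2^R$ sets of more than $R/10$ seeds. The construction therefore fails with probability at most $8^Re^{-3R}<1$. ∎

*Proof of Theorem 2.* Call the $20(\ell+1)$ runs on one entry of a list a *vote*. Under either hypothesis of Proposition 1, Hoeffding's inequality bounds the probability that the vote errs by $e^{-6.4(\ell+1)}\le600^{-(\ell+1)}$.

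**Step 1: The null.** Suppose that $p=q$. By Chebyshev's inequality the first test rejects with probability at most $1/16$. Given the seed, some vote rejects with probability at most $\sum_{\ell\ge0}30\cdot3^\ell\cdot600^{-(\ell+1)}<0.06$. The total is below $1/3$.

**Step 2: The heaviest symbol.** Suppose that $g=D(\{1\})\ge20\beta$. The fraction in the first test has mean $T_1+g$ and variance at most $(T_1+g)/h\le\beta^2+g\beta$. So this test fails to reject with probability at most $(\beta^2+g\beta)/(g-4\beta)^2<1/10$.

To bound $\beta$ we split the mass outside the heaviest symbol, as in Lattimore (2026). For every $k$,
$$
\sqrt{\frac{T_1}n}\le\sqrt{\frac{\|q_{2:k}\|_1}n}+\sqrt{\frac{T_k}n}\le\sqrt{\frac{\|q_{2:k}\|_{2/3}}n}+T_k+\frac1{4n}.
$$
Minimising over $k$ and using $h\ge n/2$ gives $\beta\le3\rho$. The first test therefore handles the case $D(\{1\})\ge60\rho$.

**Step 3: Finding a level.** Suppose that $\operatorname{TV}(p,q)\ge C\rho$ with $C=2\cdot10^5$, and that $D(\{1\})<60\rho$. Since $T_m\le\rho$, we have $\sum_{S\in\mathcal C}D(S)\ge(C-61)\rho$. Let $\tau=200/\sqrt{N_0}$ and
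$$
\mathcal F_\ell=\{S\in\mathcal C:D(S)/\psi(S)\ge2^\ell\tau\}.
$$
These are the cells for which Proposition 1 guarantees detection by $\mathtt{watch}(S,N_\ell)$. If $\omega(\mathcal F_\ell)<3^{-\ell}$ for every $\ell$, then
$$
\frac1\Psi\sum_{S\in\mathcal C}D(S)=\int_0^\infty\omega\big(D/\psi\ge x\big)\,\mathrm dx\le\tau+\sum_{\ell\ge0}2^\ell\tau\,3^{-\ell}=4\tau.
$$
By Lemma 3, $4\tau\Psi\le160000\rho$, which is a contradiction. Hence $\omega(\mathcal F_\ell)\ge3^{-\ell}$ for some $\ell$. By Lemma 4, the list $L_{\ell,U}$ meets $\mathcal F_\ell$ with probability at least $9/10$. The corresponding vote then rejects with probability at least $599/600$, and the product exceeds $2/3$. ∎

The following examples evaluate the bound. By the next section, each rate is optimal for its reference distribution.

**Example 5 (uniform).** If $q$ is uniform and $\varepsilon$ is below a small constant, then $\|q^\varepsilon\|_\alpha\asymp d^{1/\alpha-1}$ for our three values of $\alpha$. Hence
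$$
n_\star(\varepsilon)\asymp\frac1{\varepsilon^2}\max\left(\sqrt d,\ \frac d{2^{b/2}},\ \frac{d^{3/2}}{2^{b+s/2}}\right),
$$
which is the rate of Acharya et al. (2020c).

**Example 6 (one bit).** Let $b=1$ and $s=\infty$. Since $\rho_{2/3}\le\rho_{1/2}$,
$$
\rho\asymp\frac1n+\sum_{i\ge2}\min\left(q_i,\sqrt{q_i/n}\right).
$$
By the binomial estimates of Berend and Kontorovich (2013), the sum is of the order of the expected total variation error of the empirical distribution of $n$ samples from $q$. Up to the additive $1/n$, the one-bit testing radius equals this uncompressed estimation error for every $q$.

**Example 7 (Zipf's law).** Let $q_i\propto i^{-\lambda}$ with $\lambda>1$ fixed, $\varepsilon$ small and $d$ sufficiently large. Then $q^\varepsilon$ has about $\varepsilon^{-1/(\lambda-1)}$ entries, and $\|q^\varepsilon\|_\alpha$ stays bounded as $\varepsilon\to0$ exactly when $\lambda>1/\alpha$. The three terms in (1) thus change behaviour at $\lambda=3/2$, $2$ and $5/2$. At $\lambda=2$ the numbers of users have the following orders.

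| Setting | Optimal | Worst-case rate at the effective support size |
|---|---|---|
| No constraint | $\varepsilon^{-2}$ | $\varepsilon^{-5/2}$ |
| $b=1$, $s=\infty$ | $\varepsilon^{-2}\log^2(1/\varepsilon)$ | $\varepsilon^{-3}$ |
| $b=1$, $s=0$ | $\varepsilon^{-5/2}$ | $\varepsilon^{-7/2}$ |

To match the unconstrained rate, each user needs $4\log_2\log(1/\varepsilon)+O(1)$ bits with shared randomness, and $\frac12\log_2(1/\varepsilon)+O(1)$ bits without it.

## 4 Lower bounds

Fix a protocol. Let $\mathbb P_0$ be the law of the seed and messages when $p=q$, and let $\mathbb P_1$ be their law when $p$ is first drawn from a prior. If the prior is supported on $\{p:\operatorname{TV}(p,q)\ge\varepsilon\}$ and $\operatorname{TV}(\mathbb P_1,\mathbb P_0)<1/3$, then the protocol is not $\varepsilon$-correct. The prior may depend on the protocol, but not on the realised seed.

One lemma provides the sizes of the perturbations for all three exponents. A lower bound of $\rho_\alpha(N)=0$ needs no proof, so that case is ignored below.

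**Lemma 8.** *Let $\alpha\in(0,1)$ and suppose that $a=\rho_\alpha(N)/2>0$. There is a probability vector $\nu_2\ge\cdots\ge\nu_d$, positive exactly where $q_i>0$, such that at those indices*
$$
a\nu_i\le q_i\quad\text{and}\quad\frac{(a\nu_i)^2}{q_i}\le\frac{\nu_i^{2-1/\alpha}}N.
$$

*Proof.* The function $f(t)=\sum_{i\ge2}\min(q_i,tq_i^\alpha)$ is continuous with $f(0)=0$ and $f(1)=T_1\ge2a$. Choose $t$ with $f(t)=a$ and let $\nu_i=\min(q_i,tq_i^\alpha)/a$. Only the last inequality remains to be checked.

The indices $i\ge2$ with $tq_i^\alpha<q_i$ form an interval $\{2,\ldots,m\}$, possibly empty. With $A=\sum_{i=2}^mq_i^\alpha$ we have $tA+T_m=a$. On the other hand, (2) gives $2a\le\sqrt{A^{1/\alpha}/N}+T_m$. Hence $A\ge(Na^2)^\alpha$ and
$$
\nu_i\le\frac{tq_i^\alpha}a\le\frac{q_i^\alpha}A\le\left(\frac{q_i}{Na^2}\right)^\alpha,
$$
which is equivalent to the claim. ∎

**Perturbations.** Let $E$ be the set of even $i$ with $q_i>0$. Since $\nu$ is non-increasing, $\nu(E)\ge1/2$. For $z\in\mathbb R^E$ with $|z_i|\le\sqrt{q_i}/2$ define
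$$
p_z=q+\sum_{i\in E}z_i\sqrt{q_i}\,(e_i-e_{i-1}),
$$
where $(e_i)$ is the standard basis. The pairs $\{i-1,i\}$ are disjoint and $q_{i-1}\ge q_i$. So $p_z$ is a distribution with
$$
p_z\ge q/2,\qquad\operatorname{TV}(p_z,q)=\sum_{i\in E}|z_i|\sqrt{q_i},\qquad\chi^2(p_z,q)\le2\|z\|^2.\tag{5}
$$
Given $c\in(0,1/2]$ let $\gamma_i=ca\nu_i/\sqrt{q_i}$. By Lemma 8,
$$
\gamma_i\le\sqrt{q_i}/2\quad\text{and}\quad\gamma_i^2\le c^2\nu_i^{2-1/\alpha}/N.\tag{6}
$$
Our priors take $z_i=\gamma_i\theta_i$ on a set $F\subset E$ and $z_i=0$ elsewhere, where the $\theta_i$ are random signs. We denote this vector by $\gamma\theta$. Whatever the signs are, $\operatorname{TV}(p_{\gamma\theta},q)=ca\,\nu(F)$.

**Channel matrices.** For a channel $W$ and output $y$, define $u_y\in\mathbb R^E$ by $u_y(i)=\sqrt{q_i}\,(W(y|i)-W(y|i-1))$. Then $p_zW(y)=qW(y)+\langle u_y,z\rangle$ and $\sum_yu_y=0$. Moreover,
$$
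\|u_y\|^2\le\sum_{i\in E}q_i\big(W(y|i)+W(y|i-1)\big)\le qW(y).
$$
Omitting the outputs with $qW(y)=0$, let $H(W)=\sum_yu_yu_y^\top/qW(y)$. This matrix is positive semidefinite and satisfies
$$
\operatorname{tr}H(W)\le B\quad\text{and}\quad\sum_y\frac{p_zW(y)\,p_{z'}W(y)}{qW(y)}=1+z^\top H(W)z'.\tag{7}
$$

**Theorem 9.** *With $\sigma$ the universal constant in Lemma 13, the following hold.*

1. *For every $s\le\infty$, $\ \varepsilon_{\rm seq}\ge\frac18\max\big(1/n,\rho_{2/3}(n)\big)$.*
2. *For every $s\le\infty$, $\ \varepsilon_{\rm seq}\ge\frac1{16}\rho_{1/2}(n\sqrt B)$.*
3. *For every $s<\infty$, $\ \varepsilon_{\rm sim}\ge\frac1{64\sigma}\rho_{2/5}(nB\sqrt R)$.*

The first part is the unconstrained bound of Valiant and Valiant (2017), and we include its short proof in our notation. The second adapts the average-information argument of Acharya et al. (2022). The third needs dependent signs.

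*Proof of part 1.* We may give the referee the samples. The distribution $p=(1-\frac1{4n})q+\frac1{4n}e_d$ has $\operatorname{TV}(p,q)\ge1/(8n)$, while the $n$-fold products are within total variation $1/4$. This gives the first bound.

For the second, take $\alpha=2/3$, $N=n$, $c=1/2$, $F=E$ and independent uniform signs. With $\theta'$ an independent copy of $\theta$,
$$
1+\chi^2(\mathbb P_1,\mathbb P_0)=\mathbb E\left[\Big(1+\sum_{i\in E}\big(1+\tfrac{q_i}{q_{i-1}}\big)\gamma_i^2\theta_i\theta_i'\Big)^n\right]\overset{(a)}\le\exp\Big(2n^2\sum_{i\in E}\gamma_i^4\Big)\overset{(b)}\le e^{1/8}.
$$
Here (a) uses non-negativity of the base, $1+x\le e^x$ and $\cosh x\le e^{x^2/2}$, and (b) uses (6). So $\operatorname{TV}(\mathbb P_1,\mathbb P_0)<1/3$, and every alternative is at distance at least $ca/2=\rho_{2/3}(n)/8$. ∎

*Proof of part 2.* Take $\alpha=1/2$, $N=n\sqrt B$, $c=1/4$, $F=E$ and independent uniform signs. By (6), $\gamma_i^2\le g:=c^2/N$ for all $i$. Condition on the seed. Let $W_t$ be the channel of user $t$, and let $Y=(Y_1,\ldots,Y_n)$ and $\bar\theta_t=\mathbb E[\theta\mid Y_1,\ldots,Y_t]$. Expectations are under the joint law of $\theta$ and $Y$.

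**Step 1: Information about the signs.** Let $\mathbb Q_\theta$ be the law of $Y$ when $p=p_{\gamma\theta}$, and let $\theta^{(i)}$ be $\theta$ with coordinate $i$ set to zero. Then
$$
\tfrac12\mathbb E[\bar\theta_{n,i}^2]\overset{(a)}\le I(\theta_i;Y)\overset{(b)}\le I(\theta_i;Y\mid\theta^{(i)})\overset{(c)}\le\mathbb E\big[\operatorname{KL}(\mathbb Q_\theta,\mathbb Q_{\theta^{(i)}})\big]\overset{(d)}\le2g\sum_{t=1}^n\mathbb E[H(W_t)_{ii}].
$$
Here (a) is Pinsker's inequality for the posterior of $\theta_i$, and (b) holds because the signs are independent. Inequality (c) holds because mutual information is the minimum expected divergence from a reference law. For (d), use the chain rule, $\operatorname{KL}\le\chi^2$ and $p_{\gamma\theta^{(i)}}W_t\ge qW_t/2$. Summing over $i$ and applying (7) gives $\mathbb E\|\bar\theta_n\|^2\le4gnB$.

**Step 2: Divergence from the null.** The map $z\mapsto p_z$ is affine, so under $\mathbb P_1$ the law of $X_t$ given the earlier messages is $p_{\gamma\bar\theta_{t-1}}$. By the chain rule, data processing and (5),
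$$
\operatorname{KL}(\mathbb P_1,\mathbb P_0)\le\sum_{t=1}^n\mathbb E\big[\chi^2(p_{\gamma\bar\theta_{t-1}},q)\big]\le2g\sum_{t=1}^n\mathbb E\|\bar\theta_{t-1}\|^2\le8g^2n^2B=\frac1{32}.
$$
The last inequality uses Step 1 and the fact that $(\bar\theta_t)$ is a martingale. Hence $\operatorname{TV}(\mathbb P_1,\mathbb P_0)\le1/8$ for every seed, and so also after averaging. Every alternative is at distance at least $ca/2=\rho_{1/2}(N)/16$. ∎

*Proof of part 3.* Take $\alpha=2/5$, $N=nB\sqrt R$ and $c=1/(8\sigma)$. The set $F$ and the law of the signs will both depend on the protocol.

**Step 1: Choosing the symbols.** Let $H_r=\sum_{t=1}^nH(W_{t,r})$. A bar denotes the average over $r\in\{1,\ldots,R\}$. Define
$$
F=\{i\in E:\bar H_{ii}\le4nB\nu_i\}.
$$
By (7), $\operatorname{tr}\bar H\le nB$. Hence $\nu(E\setminus F)\le1/4$ and $\nu(F)\ge1/4$. Let $G_r$ be the positive semidefinite matrix with entries $\gamma_i\gamma_j(H_r)_{ij}$ for $i,j\in F$. By (6),
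$$
\bar G_{ii}\le x_i:=4c^2\sqrt{\nu_i/R}\quad\text{and}\quad\sum_{i\in F}x_i^2\le\frac{16c^4}R.\tag{8}
$$
The numbers $x_i$ are positive and non-increasing in $i$.

**Step 2: Choosing the signs.** Let $\Lambda=\operatorname{diag}(x)$ and take the Cholesky factorisation $\bar G+\Lambda=K^\top K$, with $K$ upper triangular and invertible. Put $V=(2\Lambda)^{-1/2}K$. By monotonicity of $(x_i)$, column $j$ of $V$ has squared norm
$$
\sum_{i\le j}\frac{K_{ij}^2}{2x_i}\le\frac{\bar G_{jj}+x_j}{2x_j}\le1.
$$
Lemma 13 therefore provides random signs $\theta\in\{-1,1\}^F$ for which $\xi=V\theta$ is $\sigma$-subgaussian. These signs define the prior.

Let $M_r=V^{-\top}G_rV^{-1}$, which is positive semidefinite. Since $KV^{-1}=(2\Lambda)^{1/2}$, we have $\bar M\preceq2\Lambda$. Hence
$$
\frac1R\sum_{r=1}^R\|M_r\|_F^2\overset{(a)}\le R\|\bar M\|_F^2\overset{(b)}\le4R\sum_{i\in F}x_i^2\overset{(c)}\le64c^4,\tag{9}
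$$
where (a) and (b) are the two parts of Lemma 12 and (c) is (8).

**Step 3: The second moment.** Let $\mathbb P_{k,r}$ be the law of the messages under $\mathbb P_k$ given $U=r$. Let $\theta'$ be an independent copy of $\theta$ and put $\xi'=V\theta'$. Given the seed and signs, the messages are independent. So by (7),
$$
1+\chi^2(\mathbb P_{1,r},\mathbb P_{0,r})=\mathbb E\prod_{t=1}^n\left(1+(\gamma\theta)^\top H(W_{t,r})(\gamma\theta')\right)\le\mathbb E\,e^{\theta^\top G_r\theta'}=\mathbb E\,e^{\xi^\top M_r\xi'},
$$
where we used that each factor is non-negative, again by (7).

Put $\delta_r=\sigma^2\|M_r\|_F$. If $\delta_r\le1/2$, then Lemma 14 bounds the $\chi^2$-divergence by $e^{\delta_r^2}-1\le2\delta_r^2$, so $\operatorname{TV}(\mathbb P_{1,r},\mathbb P_{0,r})\le2\delta_r$. If $\delta_r>1/2$, then this last bound is trivial. By Cauchy–Schwarz and (9),
$$
\operatorname{TV}(\mathbb P_1,\mathbb P_0)\le\frac2R\sum_{r=1}^R\delta_r\le16\sigma^2c^2=\frac14.
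$$
Every alternative is at distance $ca\,\nu(F)\ge ca/4=\rho_{2/5}(N)/(64\sigma)$. ∎

## 5 Comparing the bounds

The two sides agree for all values of the parameters.

**Theorem 10.** *For every $d\ge2$, reference $q$, $n\ge1$, $b\ge1$ and $0\le s\le\infty$,*
$$
\begin{aligned}
\varepsilon_{\rm sim}&\asymp\frac1n+\rho_{2/3}(n)+\rho_{1/2}\big(2^{b/2}n\big)+\rho_{2/5}\big(2^{b+s/2}n\big),\\
\varepsilon_{\rm seq}&\asymp\frac1n+\rho_{2/3}(n)+\rho_{1/2}\big(2^{b/2}n\big).
\end{aligned}
$$

*Proof.* The lower bounds follow from Theorem 9 and $\varepsilon_{\rm sim}\ge\varepsilon_{\rm seq}$. Theorem 2 is the first upper bound when $s<\infty$.

For the other cases we show that the last term is redundant once $R\ge n$. The minimum defining $\rho_{1/2}(n\sqrt B)$ is attained at the largest $m$ with $q_m\ge1/(n\sqrt B)$, or at $m=1$ if there is none. In either case $m\le n\sqrt B\le BR$. By Lemma 11, $\|q_{2:m}\|_{2/5}\le\sqrt{BR}\,\|q_{2:m}\|_{1/2}$, and therefore
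$$
\rho_{2/5}(nB\sqrt R)\le\rho_{1/2}(n\sqrt B).
$$
Running Algorithm 1 with $\lceil\log_2n\rceil$ shared bits thus handles $s=\infty$.

A sequential protocol can make its own seed. When $n\ge8$, the first $\lceil\log_2n\rceil\le n/2$ users each send a fair bit and the rest run Algorithm 1. This costs only a constant factor, since $\rho_\alpha(N/2)\le\sqrt2\rho_\alpha(N)$. When $n<8$, the bound $\varepsilon_{\rm seq}\le1\le8/n$ suffices. ∎

## 6 Discussion

**Intuition for the exponents.** Consider $k\ge BR$ symbols, each with probability $u$ and perturbed by $\Delta$. A $\chi^2$-test on $j$ of them, each watched by $h$ users, notices the perturbation roughly when $\sqrt j\,h\Delta^2/u\ge1$. Without a constraint we can take $(j,h)=(k,n)$. The constraint forces $jh\le nB$, which favours $(j,h)=(B,n)$. But $R$ seeds must between them cover the symbols, which forces $j\ge k/R$. The three choices give squared radii
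$$
(k\Delta)^2\approx\frac{k^{3/2}u}n,\qquad\frac{k^2u}{n\sqrt B},\qquad\frac{k^{5/2}u}{nB\sqrt R}.
$$
The numerators are the $2/3$-, $1/2$- and $2/5$-norms of this part of $q$.

**Why the signs are balanced.** If all users apply the same hash function, then a hard perturbation must nearly cancel inside every bucket, and independent signs do not. For the uniform reference, Acharya et al. (2020a,c) place the perturbation in a subspace where $\bar H$ is small. For a general reference we also need $|p_i-q_i|\le q_i$ at every coordinate, and for light symbols this leaves only a constant factor of slack. Vector balancing provides the cancellation while keeping the size of every coordinate fixed.

**Computation and constants.** The lists in Lemma 4 are obtained by sampling. They depend on $q$ and the parameters but not on $p$, so they are fixed once as part of the protocol. Given the lists, the users and referee run in polynomial time. The constants have not been optimised and are too large for practical use.

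**Remaining questions.** With unlimited shared randomness, repetition reduces the error probability to $\delta$ at the cost of a factor $O(\log(1/\delta))$ in the number of users. We have not determined the optimal dependence on $\delta$. The lower bounds also assume that each user holds one sample and speaks once.

## References

J. Acharya, C. L. Canonne and H. Tyagi. Distributed simulation and distributed inference. arXiv:1804.06952, 2018.

J. Acharya, C. L. Canonne and H. Tyagi. Inference under information constraints I: Lower bounds from chi-square contraction. *IEEE Transactions on Information Theory*, 66(12), 2020a.

J. Acharya, C. L. Canonne and H. Tyagi. Inference under information constraints II: Communication constraints and shared randomness. *IEEE Transactions on Information Theory*, 66(12), 2020b.

J. Acharya, C. L. Canonne, Y. Han, Z. Sun and H. Tyagi. Domain compression and its application to randomness-optimal distributed goodness-of-fit. *Conference on Learning Theory*, 2020c.

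J. Acharya, C. L. Canonne, Y. Liu, Z. Sun and H. Tyagi. Interactive inference under information constraints. *IEEE Transactions on Information Theory*, 68(1), 2022.

N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15(21), 2019.

D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statistics & Probability Letters*, 83(4), 2013.

T. Berrett and C. Butucea. Locally private non-asymptotic testing of discrete distributions is faster using interactive mechanisms. *Advances in Neural Information Processing Systems*, 2020.

E. Blais, C. L. Canonne and T. Gur. Distribution testing lower bounds via reductions from communication complexity. *ACM Transactions on Computation Theory*, 11(2), 2019.

W.-N. Chen, P. Kairouz and A. Özgür. Pointwise bounds for distribution estimation under communication constraints. *Advances in Neural Information Processing Systems*, 2021.

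J. Chhor and A. Carpentier. Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. *Mathematical Statistics and Learning*, 5, 2022.

T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.

L. A. Levin. One way functions and pseudorandom generators. *Combinatorica*, 7(4), 1987.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 54(10), 2008.

A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.

*Tilt and Hide: Instance-optimal identity testing at every distance and confidence level.* arXiv:2612.38951, 2026.

G. Valiant and P. Valiant. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46(1), 2017.

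## A Auxiliary results

The first lemma is the usual comparison of norms, whose upper bound is Hölder's inequality.

**Lemma 11.** *If $x\in\mathbb R^k$ and $0<\alpha\le\alpha'$, then $\|x\|_{\alpha'}\le\|x\|_\alpha\le k^{1/\alpha-1/\alpha'}\|x\|_{\alpha'}$.*

**Lemma 12.** *Positive semidefinite matrices satisfy $\sum_r\|M_r\|_F^2\le\|\sum_rM_r\|_F^2$. If $0\preceq M\preceq M'$, then $\|M\|_F\le\|M'\|_F$.*

*Proof.* The product of two positive semidefinite matrices has non-negative trace, so expanding the square gives the first claim. Applying it to $M$ and $M'-M$ gives the second. ∎

A random vector $\xi$ is *$\sigma$-subgaussian* if $\mathbb E\,e^{\langle u,\xi\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$.

**Lemma 13 (Bansal et al., 2019).** *There is a universal constant $\sigma\ge1$ with the following property. For every real matrix $V$ whose columns have Euclidean norm at most $1$, there is a random vector $\theta$ with entries in $\{-1,1\}$ such that $V\theta$ is $\sigma$-subgaussian.*

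The last lemma is a standard Gaussian comparison.

**Lemma 14.** *Let $\xi$ and $\xi'$ be independent and $\sigma$-subgaussian, and let $M$ be symmetric with $\sigma^2\|M\|_F\le1/2$. Then $\mathbb E\,e^{\xi^\top M\xi'}\le e^{\sigma^4\|M\|_F^2}$.*

*Proof.* Let $\zeta$ be an independent standard Gaussian vector and let $(\lambda_i)$ be the eigenvalues of $M$. Then
$$
\mathbb E\,e^{\xi^\top M\xi'}\le\mathbb E\,e^{\sigma^2\|M\xi'\|^2/2}=\mathbb E\,e^{\sigma\zeta^\top M\xi'}\le\mathbb E\,e^{\sigma^4\|M\zeta\|^2/2}=\prod_i(1-\sigma^4\lambda_i^2)^{-1/2}.
$$
The claim follows because $(1-x)^{-1/2}\le e^x$ for $x\in[0,1/2]$. ∎
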